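\documentclass[letterpaper,oneside,11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand*{\dd}{{\mathrm{d}}}
\newcommand*{\bN}{{\mathbb{N}}}
\newcommand*{\bE}{{\mathbb{E}}}
\newcommand*{\cG}{{\mathcal{G}}}
\newcommand*{\cN}{{\mathcal{N}}}
\newcommand*{\cT}{{\mathcal{T}}}
\newcommand*{\dist}{\delta}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{On the Information Gained by Additional Repetitions of an Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
  Let $\Delta(n,m)$ be the smallest error, in variational distance,
  with which $n$ independent repetitions of an experiment with unknown
  parameter can be turned into $n+m$ repetitions. Let $r$ be the minimax
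  squared Hellinger risk of the experiment. We show that $\Delta(n,m)$
  is of order $\min\{1, m\sqrt{r/n}\}$ for every classical experiment
  whose $\chi^2$-divergences are at most a constant times its squared
  Hellinger distances. Here $m \leq n$, the risk is assumed to be at
  least of order $1/n$, and the upper and lower bounds evaluate it at
  different constant multiples of $n$. The new part is the lower bound,
  which holds under the same conditions for quantum experiments. For
  arbitrary quantum experiments we prove the upper bound
  $O(m\sqrt{r/n}+mr)$. In particular, any family of $k$ mixed states, in
  any dimension, can be cloned from $n$ to $n+m$ copies with error
  $O(\min\{1, m \ln k/n\})$. This is optimal in the worst case for all
  $k$, $n$, and $m$.
\end{abstract}

\section{Preliminaries}

An \emph{experiment} is a family $(\rho_\theta)_{\theta\in\Theta}$ of
states. It is \emph{classical} if the states are probability densities
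with respect to a $\sigma$-finite measure on a standard Borel space, and
\emph{quantum} if they are density operators on a separable Hilbert
space. We use operator notation for both.\footnote{In the classical
  case, $\tr$ is the integral, a channel is a Markov kernel, and a
  measurement is a family of nonnegative functions with sum one.}
The state $\rho_\theta^n := \rho_\theta^{\otimes n}$ describes $n$
independent repetitions.

The \emph{variational distance}, the \emph{Hellinger distance}, and the
\emph{fidelity} are
\[
  \dist(\rho,\sigma) := \tfrac12 \|\rho-\sigma\|_1 \ , \quad
  h(\rho,\sigma) := \|\sqrt\rho-\sqrt\sigma\|_2 \ , \quad
  F(\rho,\sigma) := \|\sqrt\rho\sqrt\sigma\|_1 \ .
\]
We also need $D(\rho\|\sigma) := \tr \rho(\ln\rho-\ln\sigma)$ and
$\chi^2(\rho\|\sigma) := \|\sigma^{-1/2}\rho\|_2^2-1$, which are infinite
unless the support of $\sigma$ contains that of $\rho$. Channels do not
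decrease $F$ and do not increase the other four quantities. Moreover,
$F$ is the infimum, over all measurements, of the fidelity of the
outcome distributions, and (see, e.g., \cite{ANSV08,Wat18})
\begin{equation} \label{eq:std}
  1-\tfrac12 h^2 \leq F \leq 1-\tfrac14 h^2 \ , \quad
  1-F \leq \dist \leq \sqrt{1-F^2} \ , \quad
  -2\ln F \leq D \leq \chi^2 \ .
\end{equation}
We write $h(\theta,\phi)$ for $h(\rho_\theta,\rho_\phi)$.

The information gained by $m$ additional repetitions is measured by Le
Cam's \emph{deficiency}
\[
  \Delta(n,m) := \inf_\Lambda \, \sup_{\theta\in\Theta} \,
    \dist\bigl(\Lambda(\rho_\theta^n), \rho_\theta^{n+m}\bigr) \ ,
\]
where $\Lambda$ ranges over all channels.\footnote{This is also called
  the error of \emph{sample amplification} or of \emph{cloning}.}
In any decision problem with losses in $[0,1]$, the additional
repetitions lower the optimal risk by at most $\Delta(n,m)$. Since
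repetitions can be set aside or discarded, $\Delta(n,m)$ is
nonincreasing in $n$ and nondecreasing in $m$. Composing channels
therefore gives
\begin{equation} \label{eq:subadd}
  \Delta(n,m') \leq \lceil m'/m \rceil \, \Delta(n,m) \ .
\end{equation}

An \emph{estimator} $\hat\theta$ is a measurement $(M_\phi)$ with
countably many outcomes $\phi\in\Theta$. The \emph{minimax risk} is
\[
  r(n) := \inf_{\hat\theta} \, \sup_{\theta\in\Theta} \,
    \bE_\theta \, h^2(\hat\theta,\theta) \qquad (n \geq 0) \ ,
\]
where $\hat\theta$ is applied to $\rho_\theta^n$. A \emph{prior} is a
finitely supported distribution $\pi$ on $\Theta$. Its \emph{Bayes risk}
$r_\pi(n)$ is obtained by replacing the supremum by the average over
$\pi$. We set
\[
  S_n := \sum_\theta \pi_\theta \rho_\theta^n \ , \qquad
  \mu_n(\theta) := D(\rho_\theta^n\|S_n) \ , \qquad
  I_n := \sum_\theta \pi_\theta \mu_n(\theta) \ .
\]
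Thus $I_n$ is the mutual information between $\theta$ and $n$
repetitions. By strong subadditivity it is concave in $n$, and $I_0=0$.
For estimators with a fixed finite set of outcomes, the minimax risk is
the supremum of the Bayes risks. This is the minimax theorem, which
applies because such measurements form a weak$^*$ compact convex set.

\section{Main Results and Proofs}

\subsection{Bounds for the Deficiency}

Renner~\cite{Ren05} showed that $\dist(P^n,Q^n) \leq \sqrt{n/(2p)}\,
\dist(P,Q)$ if all probabilities on which $P$ and $Q$ differ are at
least $p$. Without such a condition, the growth can be linear. We
study the growth of information for any number of hypotheses and for all
decision problems at once. A square-root regime and a linear regime
appear again.

We call an experiment \emph{$\kappa$-regular} if
\begin{equation} \label{eq:reg}
  \chi^2(\rho_\theta\|\rho_\phi) \leq \kappa \, h^2(\theta,\phi)
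  \qquad \text{for all $\theta,\phi\in\Theta$,}
\end{equation}
and \emph{regular} if this holds for some $\kappa\in\bN$. Condition
\eqref{eq:reg} holds for $\kappa \geq 4/p$ if the experiment is
classical with likelihood ratios at most $1/p$, and hence under Renner's
condition. It also holds for $\kappa \geq 4/p$ if the eigenvalues of all
the states lie in a common interval $[\lambda,\lambda/p]$. Gaussian shift
experiments with a bounded set of means are regular as well, with
$\kappa$ independent of the dimension.

The first result states that, for regular classical experiments, the
deficiency is determined by the risk.

\begin{theorem} \label{thm:reg}
  For every $\kappa\in\bN$ there are $c>0$ and $C\in\bN$ such that every
  $\kappa$-regular experiment, classical or quantum, satisfies
  \begin{equation} \label{eq:lower}
    \Delta(n,m) \geq c \, \min\Bigl\{1, \;
      m\sqrt{\frac{r(Cn)}{n}}, \; m \, r(Cn)\Bigr\}
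  \end{equation}
  for all $1\leq m\leq n$. If the experiment is classical, then also
  \begin{equation} \label{eq:upperclass}
    \Delta(n,m) \leq m\sqrt{\frac{\kappa \, r(\lfloor n/4\rfloor)}{n}} \ .
  \end{equation}
\end{theorem}

The third term in~\eqref{eq:lower} matters only if the risk is much
smaller than $1/n$. It cannot be omitted: for two binary distributions
with $P(1)=\eps$ and $Q(1)=2\eps$, where $n\eps\ll 1$, the risk is of
order $\eps$ and $\Delta(n,1)\leq\eps$.

Without regularity, or for quantum states, one more term suffices for an
upper bound.

\begin{theorem} \label{thm:gen}
  For every experiment, classical or quantum, and all $n,m\geq 1$,
  \[
    \Delta(n,m) \leq m\Bigl(8\sqrt{R/n}+24R\Bigr) \ ,
    \qquad \text{where } R := r(\lfloor n/4\rfloor) \ .
  \]
\end{theorem}

\begin{theorem} \label{thm:fin}
  Let $k\geq 2$ and $n,m\geq 1$. Every experiment with $|\Theta|=k$,
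  classical or quantum, satisfies
  \[
    r(n-1) \leq \frac{4\ln k}{n}
    \qquad \text{and} \qquad
    \Delta(n,m) \leq 425 \, \frac{m\ln k}{n} \ .
  \]
  Conversely, there is a classical experiment with $|\Theta|=k$ and
  $\Delta(n,m) \geq \frac{1}{20}\min\{1, m\ln k/n\}$.
\end{theorem}

Theorems~\ref{thm:reg} and~\ref{thm:gen} have the following direct
consequences.
\begin{itemize}
\item A regular experiment, classical or quantum, has
  $\Delta(n,1)=O(1/n)$ if and only if $r(n)=O(1/n)$.
\item A regular classical experiment has
  $\Delta(n,\lceil\sqrt n\,\rceil)\to 0$ if and only if $r(n)\to 0$.
\item A regular classical experiment with $r(n)\asymp n^{-\beta}$, where
  $0\leq\beta\leq 1$, has $\Delta(n,m)\asymp\min\{1,m\,n^{-(1+\beta)/2}\}$
  for $m\leq n$.
\end{itemize}
The example in Theorem~\ref{thm:fin} shows that the term $24R$ is needed
in general. We do not know whether it is needed for \emph{regular
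  quantum} experiments. For these, our bounds leave a gap when the risk
is much larger than $1/n$.

The study of $\Delta(n,m)$ goes back to Le Cam~\cite{LeC74}, who obtained
a bound of order $\sqrt{m/n}$ under dimensionality conditions.
Helgeland~\cite{Hel82} found the order $m/n$ for one-parameter exponential
families, and Mammen~\cite{Mam86} proved it under general dimensionality
conditions. The first item above is a converse to this result. The
problem was taken up again as sample amplification in
\cite{AGSV20,AGHSV24}. Inequality~\eqref{eq:upperclass} is essentially
contained in~\cite{AGHSV24}, and we include its short proof for
completeness. That paper also gives lower bounds for exponential families,
product models, and several particular classes, such as Lipschitz
densities. The lower bound~\eqref{eq:lower} requires no such structure.

For quantum states, optimal cloning is understood for the family of all
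pure states~\cite{Wer98} and, up to constants, for all states of a given
rank~\cite{FGSS26,JSO26}. Particular structured families are treated
in~\cite{BCM26,HLVG26}. For arbitrary families, Jeon, Sohn, and
Oh~\cite{JSO26} turn an estimator into a cloner of comparable infidelity.
They run the estimator coherently, prepare a purification of the
estimate, and undo the estimation. An infidelity of order $\ln k/n$ also
follows from the recovery theorem of Fawzi and Renner~\cite{FR15}. For
$m=1$, these arguments bound the variational distance by $O(\sqrt R)$
and $O(\sqrt{\ln k/n})$, respectively. Our cloner starts from the
construction in~\cite{JSO26} and removes the square root by two changes.
It uses purifications with real overlaps, and it inserts the new copy at
a random position, as is done in the classical case.

Finally, the risk bound in Theorem~\ref{thm:fin} is a quantum version of
a classical bound of Yang and Barron~\cite{YB99}. The dimension-free
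bounds for selecting among $k$ mixed states in~\cite{CL21,BO21} contain
higher powers of $\ln k$, although \cite{BO21} also allows the true
state to lie outside the family.

\subsection{Proof of Theorem~\ref{thm:gen} and of
  Inequality~\eqref{eq:upperclass}}

By~\eqref{eq:subadd}, it suffices to consider $m=1$. We fix an estimator
on $\lfloor n/4\rfloor$ repetitions with risk at most $R$. (If the infimum
is not attained, increase $R$ slightly and pass to the limit.)

\begin{proof}[Proof of~\eqref{eq:upperclass}]
  Keep the samples used by the estimator, draw one sample from
  $\rho_{\hat\theta}$, and insert it at a uniformly random position
  among the remaining ones. This creates a block of length
  $\ell\geq n/4$. Given the first samples, the density of this block with
  respect to $\rho_\theta^\ell$ is
  $\frac1\ell\sum_i \rho_{\hat\theta}(z_i)/\rho_\theta(z_i)$. Its variance
  is $\chi^2(\rho_{\hat\theta}\|\rho_\theta)/\ell$. By the Cauchy--Schwarz
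  inequality, the error is at most
  $\frac12\sqrt{\kappa R/\ell}\leq\sqrt{\kappa R/n}$.
\end{proof}

In the quantum case the estimator disturbs the copies on which it acts.
The point of the next proof is that this disturbance can be made of
second order in the estimation error.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
  We first obtain a fourth moment bound. Run the estimator on three
  disjoint blocks, and output a member of a closest pair among the three
  estimates. If their errors are $h_1,h_2,h_3$, the error of the output is
  at most three times the median of these numbers. The fourth power of
  the median is at most $h_1^2h_2^2+h_1^2h_3^2+h_2^2h_3^2$. We thus have
  an estimator $(M_\phi)$ on $b:=3\lfloor n/4\rfloor$ repetitions with
  \[
    \bE_\theta \, h^4(\hat\theta,\theta) \leq 243R^2 \leq q^2 \ , \qquad
    \bE_\theta \, h^2(\hat\theta,\theta) \leq q \ , \qquad q := 16R \ .
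  \]

  The row operator $(M_\phi^{1/2})_\phi$ is a contraction. Hence, for any
  state $\omega$ and any operators $u_\phi$,
  \begin{equation} \label{eq:row}
    \Bigl\|\sum_\phi M_\phi\sqrt\omega\otimes u_\phi\Bigr\|_2^2
    \leq \sum_\phi \tr(M_\phi\omega)\,\|u_\phi\|_2^2 \ .
  \end{equation}
  Let $X:=\sum_\phi M_\phi\otimes\sqrt{\rho_\phi}$. By~\eqref{eq:row}, the
  completely positive map $\omega\mapsto X(\omega\otimes 1)X$, from $b$
  to $b+1$ systems, does not increase the trace. We complete it to a
  channel by preparing a fixed state with the missing probability. The
  cloner $\Lambda$ applies this channel to the first $b$ copies. It then
  inserts the new system at a uniformly random position among the other
  $n-b$ copies, which creates a block of length $\ell:=n-b+1\geq n/4$.

  Fix $\theta$, and let $\omega:=\rho_\theta^b$, $s:=\sqrt{\rho_\theta}$,
  $\Psi:=\sqrt\omega\otimes s$, and $h_\phi:=h(\phi,\theta)$. Since
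  $\tr s\sqrt{\rho_\phi}=1-h_\phi^2/2$, we can write
  \[
    \sqrt{\rho_\phi} = (1-\tfrac12h_\phi^2)\,s+u_\phi \ , \qquad
    \tr s u_\phi=0 \ , \qquad \|u_\phi\|_2\leq h_\phi \ .
  \]
  Then $X(\sqrt\omega\otimes1)=\Psi+Y$, where $Y=U-G\Psi$ with
  \[
    U:=\sum_\phi M_\phi\sqrt\omega\otimes u_\phi \ , \qquad
    G:=\frac12\sum_\phi h_\phi^2 \, M_\phi\otimes 1 \ .
  \]
  Three applications of~\eqref{eq:row} give $\|Y\|_2^2\leq q$,
  $\|U\|_2^2\leq q$, and $\|G\Psi\|_2\leq q/2$. Now
  \[
    X(\omega\otimes1)X-\rho_\theta^{b+1}
    = (U\Psi+\Psi U^*)-(G\Psi^2+\Psi^2G)+YY^* \ .
  \]
  The second and third terms each have trace norm at most $q$. Since
  $\tr U\Psi=0$, the missing probability is at most
  $2\tr G\Psi^2\leq q$.

  After the random insertion, $U\Psi$ becomes
  $\bigl(\frac1\ell\sum_{i=1}^\ell U_i\bigr)(\sqrt\omega\otimes
  s^{\otimes\ell})$, where
  \[
    U_i := \sum_\phi M_\phi\sqrt\omega\otimes s^{\otimes(i-1)}\otimes
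      u_\phi\otimes s^{\otimes(\ell-i)} \ .
  \]
  The $U_i$ are mutually orthogonal in the Hilbert--Schmidt inner
  product, because $\tr su_\phi=0$. This term therefore has trace norm at
  most $\sqrt{q/\ell}$, and so does its adjoint. Altogether,
  \[
    \dist\bigl(\Lambda(\rho_\theta^n),\rho_\theta^{n+1}\bigr)
    \leq \sqrt{q/\ell}+\tfrac32 q \leq 8\sqrt{R/n}+24R \ . \qedhere
  \]
\end{proof}

\subsection{The Information in a Single Repetition}

The remaining proofs rest on two lemmas about the step from $n$ to $n+1$
repetitions. Both use complex interpolation, in the manner of the
recovery theorem of Junge et al.~\cite{JRSWW18}.

Fix a prior whose states are positive definite matrices, and abbreviate
$\omega_\theta:=\rho_\theta^n$, $S:=S_n$, and $T:=S_{n+1}$. Consider the
entire function
\[
  g_\theta(z) := T^z\,(S\otimes\rho_\theta)^{-z}\,
    (\omega_\theta\otimes\rho_\theta)^{1/2} \ ,
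\]
which is bounded on vertical strips, and let
$f_\theta(z):=\tr g_\theta(0)g_\theta(z)$. Then $f_\theta(0)=1$ and
\begin{equation} \label{eq:deriv}
  g_\theta'(0)=\bigl(\ln T-\ln(S\otimes\rho_\theta)\bigr)\,g_\theta(0) \ ,
  \qquad
  -f_\theta'(0)=\mu_{n+1}(\theta)-\mu_n(\theta) \ .
\end{equation}
Moreover,
\begin{equation} \label{eq:unit}
  \|g_\theta(z)\|_2=1 \qquad \text{if $\re z\in\{0,\tfrac12\}$.}
\end{equation}
This is clear for $\re z=0$. For $\re z=\frac12$, the squared norm is
$\tr T(S^{-z}\omega_\theta S^{-\bar z}\otimes1)$, and $S$ is the marginal
of $T$.

The first lemma states that the parameter can be estimated whenever one
more repetition carries little information about it.

\begin{lemma} \label{lem:risk}
  For every experiment, every prior $\pi$, and every $n\geq0$,
  \[
    r_\pi(n) \leq 4\,(I_{n+1}-I_n) \ .
  \]
\end{lemma}

\begin{proof}
  By Appendix~\ref{app:finite}, we may assume that the states are positive
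  definite matrices. The function $v:=1-\re f_\theta$ is bounded and
  harmonic on the strip $0\leq\re z\leq\frac12$. On the boundary it equals
  $\frac12\|g_\theta(z)-g_\theta(0)\|_2^2\geq0$, by~\eqref{eq:unit}. The
  Poisson formula for the strip gives, for $0<x<1$,
  \[
    v\Bigl(\frac x2\Bigr) \geq \int_{-\infty}^\infty
      \frac{\sin\pi x}{2(\cosh\pi y+\cos\pi x)} \,
      v\Bigl(\frac{1+iy}{2}\Bigr)\,\dd y \ .
  \]
  Divide by $x$, let $x\to0$, and average over $\theta$. With
  \eqref{eq:deriv}, this yields
  \begin{equation} \label{eq:hopf}
    \int \beta(y)\,\eta(y)\,\dd y \leq I_{n+1}-I_n \ , \qquad
    \eta(y):=\sum_\theta\pi_\theta
      \Bigl\|g_\theta\Bigl(\frac{1+iy}2\Bigr)-g_\theta(0)\Bigr\|_2^2 \ ,
  \end{equation}
  where $\beta(y):=\frac\pi2(\cosh\pi y+1)^{-1}$ is an even probability
  density.

  Fix $y$, let $t:=y/2$ and $z:=\frac12+it$, and define
  \begin{align*}
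    A_{\phi\theta} &:= \sqrt{\pi_\phi\pi_\theta}\;
      \omega_\phi^{1/2}S^{-z}\omega_\theta^{1/2} \ , \\
    B_{\phi\theta} &:= \sqrt{\pi_\phi\pi_\theta}\;
      (\omega_\phi\otimes\rho_\phi)^{1/2}\,T^{-z}\,
      (\omega_\theta\otimes\rho_\theta)^{1/2} \ .
  \end{align*}
  The map $Z\mapsto\bigl(\sqrt{\pi_\phi}\,
  (\omega_\phi\otimes\rho_\phi)^{1/2}T^{-z}Z\bigr)_\phi$ preserves the
  Hilbert--Schmidt norm. Applying it to $g_\theta(z)-g_\theta(0)$ gives
  \[
    \eta(y)=\sum_{\phi,\theta}\bigl\|A_{\phi\theta}\otimes
      \rho_\phi^{1/2}\rho_\theta^{-it}-B_{\phi\theta}\bigr\|_2^2 \ .
  \]
  In the same identity for $-y$, take adjoints and exchange $\phi$ and
  $\theta$. The result is
  \[
    \eta(-y)=\sum_{\phi,\theta}\bigl\|A_{\phi\theta}\otimes
      \rho_\phi^{-it}\rho_\theta^{1/2}-B_{\phi\theta}\bigr\|_2^2 \ ,
  \]
  with the same $A_{\phi\theta}$ and $B_{\phi\theta}$. Next,
  \[
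    \|\rho_\phi^{1/2}\rho_\theta^{-it}
      -\rho_\phi^{-it}\rho_\theta^{1/2}\|_2^2
    = 2-2\re\tr\rho_\phi^{1/2-it}\rho_\theta^{1/2+it}
    \geq h^2(\phi,\theta) \ .
  \]
  Indeed, in the two eigenbases, $\tr\rho_\phi^{1/2}\rho_\theta^{1/2}$ is a
  sum of nonnegative terms, and $t$ only multiplies these by phases. By
  the triangle inequality,
  \begin{equation} \label{eq:pgm}
    \sum_{\phi,\theta}\|A_{\phi\theta}\|_2^2 \; h^2(\phi,\theta)
    \leq 2\eta(y)+2\eta(-y) \ .
  \end{equation}
  The operators $M_\phi:=\pi_\phi S^{-\bar z}\omega_\phi S^{-z}$ form a
  measurement (a rotated pretty good measurement), and
  $\|A_{\phi\theta}\|_2^2=\pi_\theta\tr M_\phi\omega_\theta$. The left
  hand side of~\eqref{eq:pgm} is thus at least $r_\pi(n)$. Integrating
  against $\beta$ and using~\eqref{eq:hopf} concludes the proof.
\end{proof}

The second lemma bounds the fluctuations of the information. Let
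\[
  V(\rho\|\sigma):=\tr\rho(\ln\rho-\ln\sigma)^2-D(\rho\|\sigma)^2 \ .
\]
Classical variance bounds of this kind, for an arbitrary mixture in the
second argument, appear in channel coding~\cite{PV14}.

\begin{lemma} \label{lem:var}
  Let the states of a prior be positive definite matrices with
  $\chi^2(\rho_\theta\|\rho_\phi)\leq\xi$ for all $\theta,\phi$ in its
  support. Then, for all such $\theta$ and all $n\geq0$,
  \[
    \mu_{n+1}(\theta)-\mu_n(\theta)\leq2\xi
    \qquad \text{and} \qquad
    V(\rho_\theta^{n+1}\|S_{n+1})\leq4(n+1)\,\xi \ .
  \]
\end{lemma}

\begin{proof}
  Let $M_\phi:=\pi_\phi S^{-1/2}\omega_\phi S^{-1/2}$. Since the inverse
  is operator convex, the operator Jensen inequality gives
  \[
    (S^{1/2}\otimes1)\,T^{-1}(S^{1/2}\otimes1)
    =\Bigl(\sum_\phi M_\phi\otimes\rho_\phi\Bigr)^{-1}
    \leq\sum_\phi M_\phi\otimes\rho_\phi^{-1} \ .
  \]
  For $z=-\frac12+it$, it follows that
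  \[
    \|g_\theta(z)\|_2^2
    =\tr T^{-1}(S^{-z}\omega_\theta S^{-\bar z}\otimes\rho_\theta^2)
    \leq\sum_\phi\tr(M_\phi S^{-it}\omega_\theta S^{it})
      \tr(\rho_\phi^{-1}\rho_\theta^2)
    \leq1+\xi \ .
  \]
  By~\eqref{eq:unit} and the maximum principle,
  $\|g_\theta(z)\|_2^2\leq1+\xi$ whenever $|\re z|\leq\frac12$.

  The harmonic function $\sqrt{1+\xi}-\re f_\theta$ is therefore
  nonnegative on the disc $|z|\leq\frac12$. By Harnack's inequality,
  $|f_\theta'(0)|\leq4(\sqrt{1+\xi}-1)\leq2\xi$, which is the first claim.
  Parseval's identity on the boundary of this disc gives
  $1+\frac14\|g_\theta'(0)\|_2^2\leq1+\xi$, i.e.,
  \begin{equation} \label{eq:gprime}
    \|g_\theta'(0)\|_2^2\leq4\xi \ .
  \end{equation}

  We conclude with an Efron--Stein argument. Regard
  $Z:=(\ln T-\ln\rho_\theta^{n+1})\,g_\theta(0)$ as a vector in the tensor
  product of $n+1$ Hilbert--Schmidt spaces. Let $\Pi_i$ project the $i$th
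  factor onto $\sqrt{\rho_\theta}$. These projections commute, so
  \[
    V(\rho_\theta^{n+1}\|T)=\|(1-\Pi_1\cdots\Pi_{n+1})Z\|_2^2
    \leq\sum_{i=1}^{n+1}\|(1-\Pi_i)Z\|_2^2 \ .
  \]
  By symmetry, all terms of the sum are equal. By~\eqref{eq:deriv},
  \[
    Z-g_\theta'(0)=(\ln S-\ln\omega_\theta)\sqrt{\omega_\theta}
      \otimes\sqrt{\rho_\theta}
  \]
  lies in the range of $\Pi_{n+1}$. Each term is thus at most $4\xi$,
  by~\eqref{eq:gprime}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fin}}

\begin{proof}
  For any prior, concavity gives $I_n-I_{n-1}\leq I_n/n\leq\ln k/n$. The
  risk bound follows from Lemma~\ref{lem:risk} and the minimax theorem. In
  particular, $r(\lfloor n/4\rfloor)\leq16\ln k/n$, and
  Theorem~\ref{thm:gen} yields
  \[
    \Delta(n,m)\leq\frac mn\bigl(32\sqrt{\ln k}+384\ln k\bigr)
    \leq425\,\frac{m\ln k}{n} \ .
  \]

  For the converse, let $q:=k^{-1/n}$. Under hypothesis
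  $\theta\in\{1,\dots,k\}$, an observation consists of $k$ independent
  bits. Bit $\theta$ equals one, and every other bit equals one with
  probability $q$. For the uniform prior, the posterior after $N$
  observations is uniform on the positions that were always one. Apart
  from $\theta$, the number $J$ of these is binomial with parameters $k-1$
  and $q^N$. The optimal probability of guessing $\theta$ is
  $\bE[1/(1+J)]$.

  For $N=n$, this probability equals $1-(1-1/k)^k\leq\frac34$. For
  $N=n+m_0$ with $m_0:=\lceil3n/\ln k\rceil$, it is at least
  $1-kq^N\geq1-e^{-3}>\frac{19}{20}$. Hence $\Delta(n,m_0)\geq\frac15$.
  Since $\lceil m_0/m\rceil\leq4\max\{1,n/(m\ln k)\}$, the claim follows
  from~\eqref{eq:subadd}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

It remains to prove~\eqref{eq:lower}. Throughout, the experiment is
$\kappa$-regular and $K:=66\kappa$. Let $\cN(\eps)$ be the supremum of the
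sizes of those subsets of $\Theta$ whose pairwise Hellinger distances all
lie in $(\eps,4\eps]$.

On a large subset of this kind, each repetition adds information of order
$\eps^2$, while the total information fluctuates by only
$O(\sqrt n\,\eps)$. After about $\sqrt n/\eps$ additional repetitions, the
gain exceeds the fluctuations and can no longer be simulated.

\begin{lemma} \label{lem:pack}
  There is $L\geq2$, depending only on $\kappa$, with the following
  property. If $\sqrt n\,\eps\geq L$ and $\cN(\eps)>e^{Kn\eps^2}$, then
  \[
    \Delta(n,m_0)\geq\tfrac14 \qquad
    \text{for } m_0:=\lceil L\sqrt n/\eps\rceil \ .
  \]
\end{lemma}

\begin{proof}
  Note that $m_0\leq n$. Choose a finite set $\cT\subseteq\Theta$ with
  $\ln|\cT|\geq Kn\eps^2$ whose distinct elements satisfy $h>\eps$ and
  $\chi^2\leq\xi:=16\kappa\eps^2$. By Appendix~\ref{app:finite}, we may
  assume that its states are matrices. They have a common support, to
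  which we restrict. Let $\pi$ be uniform on $\cT$.

  For $i\leq2n$ and any $\phi\in\cT$, we have
  $I_i\leq\max_{\theta\in\cT} D(\rho_\theta^i\|\rho_\phi^i)\leq32\kappa
  n\eps^2$. By the Holevo bound and Fano's inequality, any guess of
  $\theta$ from $i$ repetitions is wrong with probability at least
  $\frac12$. An estimate within distance $\eps/2$ of $\theta$ determines
  $\theta$. Hence $r_\pi(i)\geq\eps^2/8$, and Lemma~\ref{lem:risk} gives
  $I_{i+1}-I_i\geq\eps^2/32$.

  The gain $\mu_{n+m_0}(\theta)-\mu_n(\theta)$ thus has mean at least
  $m_0\eps^2/32$. By Lemma~\ref{lem:var}, it never exceeds
  $32\kappa m_0\eps^2$. The set
  \[
    \cG:=\{\theta\in\cT:\ \mu_{n+m_0}(\theta)-\mu_n(\theta)\geq
      m_0\eps^2/64\}
  \]
  therefore has $\pi(\cG)\geq2^{-11}/\kappa$. By the same lemma, both
  $V(\rho_\theta^n\|S_n)$ and $V(\rho_\theta^{n+m_0}\|S_{n+m_0})$ are at
  most $t^2/16$, where $t:=4\sqrt{128\kappa n}\,\eps$. Let
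  $\gamma:=2^{-21}/\kappa$. Since $m_0\eps^2\geq L\sqrt n\,\eps$ and
  $\sqrt n\,\eps\geq1$, we can fix $L$, depending only on $\kappa$, so that
  \begin{equation} \label{eq:gain}
    \mu_{n+m_0}(\theta)-\mu_n(\theta)\geq2t+\ln(32/\gamma)
    \qquad \text{for all $\theta\in\cG$.}
  \end{equation}

  Let $\Lambda$ be any channel from $n$ to $n+m_0$ systems, and write
  $\sigma_\theta:=\rho_\theta^{n+m_0}$. By Lemma~\ref{lem:filter}, there is
  a contraction $G$ with
  \[
    G\Lambda(S_n)G^*\leq S_{n+m_0}/\gamma
    \qquad \text{and} \qquad
    \sum_\theta\pi_\theta\|(1-G)\sqrt{\sigma_\theta}\|_2^2\leq\gamma \ .
  \]
  Hence some $\theta\in\cG$ has
  $\|(1-G)\sqrt{\sigma_\theta}\|_2\leq\frac1{32}$. For this $\theta$,
  Lemma~\ref{lem:test}(a) provides $0\leq W_0\leq1$ with
  $\tr W_0\sigma_\theta\geq\frac{15}{16}$ and
  $\tr W_0S_{n+m_0}\leq e^{t-\mu_{n+m_0}(\theta)}$. The test $W:=G^*W_0G$
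  then satisfies
  \[
    \tr W\sigma_\theta\geq\tfrac{15}{16}-\tfrac2{32}=\tfrac78 \ , \qquad
    \tr W\Lambda(S_n)\leq\tfrac1\gamma\,e^{t-\mu_{n+m_0}(\theta)}
      \leq\tfrac1{32}\,e^{-t-\mu_n(\theta)} \ ,
  \]
  where the last step is~\eqref{eq:gain}. Now apply
  Lemma~\ref{lem:test}(b) to $\rho_\theta^n$, $S_n$, and the test
  $\Lambda^*(W)$. It gives
  $1-\tr W\Lambda(\rho_\theta^n)+\frac1{32}\geq\frac{15}{32}$, i.e.,
  $\tr W\Lambda(\rho_\theta^n)\leq\frac9{16}$. Thus
  $\dist(\Lambda(\rho_\theta^n),\sigma_\theta)\geq\frac78-\frac9{16}
  >\frac14$.
\end{proof}

Conversely, small packing numbers imply a small risk. For classical
experiments, this principle is due to Le Cam and
Birg\'e~\cite{LeC86,Bir83}. Lemma~\ref{lem:risk} extends it to regular
quantum experiments.

\begin{lemma} \label{lem:net}
  Assume that $\cN(\eps)\leq e^{Kn\eps^2}$ for all $\eps\geq\eps_0>0$. Let
  $\{c_i\}\subseteq\Theta$ be a maximal set with distances
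  $t_{ij}:=h(c_i,c_j)>\eps_0$ for $i\neq j$, and assume that every
  $\theta$ is within distance $s$ of some $c_i$. Then
  \[
    r(160Kn)\leq18\kappa s^2+\frac{\ln\Sigma}{n} \ , \qquad
    \Sigma:=\max_i\Bigl(|\{j:t_{ij}\leq8s\}|
      +\max_{j:\,t_{ij}>8s}e^{-4Knt_{ij}^2}\Bigr) \ ,
  \]
  where an empty maximum is zero. Moreover,
  \begin{equation} \label{eq:count}
    |\{j:t_{ij}\leq t\}|\leq e^{2Knt^2} \qquad
    \text{for all $i$ and all $t\geq\eps_0$.}
  \end{equation}
\end{lemma}

\begin{proof}
  A ball of radius $2\eps$ in $\Theta$ is covered by $\cN(\eps)$ balls of
  radius $\eps$, and a ball of radius $2\eps_0$ contains at most
  $\cN(\eps_0)$ of the points $c_j$. For $l\geq1$, a ball of radius
  $2^l\eps_0$ thus contains at most
  $\cN(\eps_0)\cN(2\eps_0)\cdots\cN(2^{l-1}\eps_0)\leq
  \exp(Kn4^l\eps_0^2/3)$ of them. Choosing $t\leq2^l\eps_0\leq2t$
  proves~\eqref{eq:count}. In particular, the set $\{c_i\}$ is finite.

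  Fix a prior, and assign each $\theta$ to a point $c_i$ within distance
  $s$. Let $w_i$ be the prior probability of the $i$th cell; we ignore
  empty cells. Let $N:=80Kn$, let $\Omega_i$ be the average of
  $\rho_\theta^N$ over the $i$th cell, and let
  $F_{ij}:=F(\Omega_i,\Omega_j)$. If $t_{ij}>8s$, then
  $F_{ij}\leq e^{-8Knt_{ij}^2}$ by Lemma~\ref{lem:mix}. If $c_j$ is the
  $l$th nearest point to $c_i$, counting $c_i$ as the first, then
  $e^{-4Knt_{ij}^2}\leq l^{-2}$ by~\eqref{eq:count}. Since
  $\sum_{l\geq2}l^{-2}<1$, we obtain $\sum_jF_{ij}\leq\Sigma$ for every
  $i$.

  Let $H(w)$ be the entropy of $(w_i)$. By the chain rule and
  $D(\rho_\theta\|\rho_{c_i})\leq\kappa s^2$ within each cell,
  \[
    I_{2N}\leq H(w)+2N\kappa s^2 \ .
  \]
  The trace of the square root is subadditive, so
  $F(\Omega_i,S_N)\leq\sum_j\sqrt{w_j}\,F_{ij}$. With~\eqref{eq:std} and
  Jensen's inequality, this gives
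  \begin{align*}
    I_N\geq\sum_iw_iD(\Omega_i\|S_N)
    &\geq H(w)-2\sum_iw_i\ln\sum_j\sqrt{w_j/w_i}\;F_{ij} \\
    &\geq H(w)-2\ln\sum_{i,j}\sqrt{w_iw_j}\,F_{ij}
     \;\geq\; H(w)-2\ln\Sigma \ .
  \end{align*}
  By Lemma~\ref{lem:risk} and concavity,
  \[
    r_\pi(2N)\leq\frac4N(I_{2N}-I_N)\leq8\kappa s^2+\frac{8\ln\Sigma}N \ .
  \]
  Rounding the estimate to the finite set $\{c_i\}$ gives a Bayes risk of
  at most $2s^2+2r_\pi(2N)$. The claim follows from the minimax theorem,
  since $16/N\leq1/n$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:lower}]
  Fix $m\leq n$, and let $a:=\Delta(n,m)/m$ and $C:=160K$. We may assume
  that $\Delta(n,m)\leq\frac18$. It then suffices to show that
  \begin{equation} \label{eq:goal}
    r(Cn)=O\bigl(\max\{a,na^2\}\bigr) \ ,
  \end{equation}
  where all implied constants depend only on $\kappa$.

  Let $\eps_0:=L\max\{n^{-1/2},17\sqrt n\,a\}$. Suppose that
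  $\cN(\eps)>e^{Kn\eps^2}$ for some $\eps\geq\eps_0$. Then $\eps<\sqrt2$,
  so the number $m_0$ of Lemma~\ref{lem:pack} is at most $2L\sqrt n/\eps$.
  That lemma and~\eqref{eq:subadd} give the contradiction
  \[
    \tfrac14\leq\Delta(n,m_0)\leq\tfrac18+m_0a\leq\tfrac18+\tfrac2{17} \ .
  \]
  Hence Lemma~\ref{lem:net} applies with this $\eps_0$. Let
  $c_1:=\min\{\frac1{17},\,L^2e^{-2\kappa L^2}/(64\cdot96)\}$.

  Assume first that $a\geq c_1/n$, and take $s:=\eps_0$.
  By~\eqref{eq:count}, $\Sigma\leq e^{128Kn\eps_0^2}+1$. Since
  $n\eps_0^2\geq1$, we get $r(Cn)=O(\eps_0^2)=O(na^2)$.

  Now assume that $a<c_1/n$, so that $\eps_0=L/\sqrt n$. We show that
  $\Theta$ consists of small, well separated clusters. Let $\rho,\sigma$ be
  states of the experiment with $t:=h(\rho,\sigma)>0$, and let
  $m_1:=\lceil4\kappa n+6/t^2\rceil$. By~\eqref{eq:std}
  and~\eqref{eq:reg}, their fidelity lies between $e^{-\kappa t^2/2}$ and
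  $e^{-t^2/4}$. Hence
  \[
    \dist(\rho^n,\sigma^n)\leq1-\tfrac12e^{-\kappa nt^2} \ , \qquad
    \dist(\rho^{n+m_1},\sigma^{n+m_1})\geq1-\tfrac14e^{-\kappa nt^2} \ .
  \]
  The difference of these two distances is at most
  $2\Delta(n,m_1)\leq4m_1a$. Since $m_1\leq6e^{\kappa nt^2}/t^2$, we find
  \begin{equation} \label{eq:two}
    t^2e^{-2\kappa nt^2}\leq96a \ .
  \end{equation}

  If $t\leq\eps_0$, then~\eqref{eq:two} gives
  $t^2\leq s^2:=96e^{2\kappa L^2}a$. Lemma~\ref{lem:net} therefore applies
  with this $s$, and $8s\leq\eps_0$ by the choice of $c_1$. If $t>\eps_0$,
  then~\eqref{eq:two} gives $e^{-4Knt^2}\leq e^{-2\kappa nt^2}\leq96na$.
  Thus $\Sigma\leq1+96na$ and $r(Cn)\leq18\kappa s^2+96a=O(a)$. This
  proves~\eqref{eq:goal}.
\end{proof}

\appendix

\section{Appendix: Some Standard Tools}

\subsection{Reduction to Finite Dimension} \label{app:finite}

For finitely many states and any $\eta>0$, there are a channel $\Phi$ into
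a finite-dimensional system and a channel $\Phi'$ back such that
$\dist(\Phi'\Phi(\rho_\theta),\rho_\theta)\leq\eta$ for all $\theta$. In the
classical case, $\Phi$ records the cell of a sufficiently fine finite
partition, and $\Phi'$ resamples from the average state within that cell.
In the quantum case, $\Phi$ projects onto a sufficiently large
finite-dimensional subspace and outputs a flag if this fails.

The channel $\Phi$ does not increase $\chi^2$. As $\eta\to0$, the
quantities $h$, $I_n$, $r_\pi(n)$, and $\Delta(n,m)$ for the compressed
states converge to those for the original finite family. This follows from
their monotonicity under channels and their continuity in $\dist$. (For
$I_n$, continuity holds in any dimension because the prior is finite.) In
Lemma~\ref{lem:risk}, we first restrict $\Theta$ to the support of the
prior, which can only increase $r_\pi(n)$. Continuity then also allows us
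to mix the compressed states with a small multiple of the identity.

\subsection{Tests and the Variance}

Part~(a) of the next lemma is due to Li~\cite{Li14}, and part~(b) to
Nussbaum and Szko{\l}a~\cite{NS09}.

\begin{lemma} \label{lem:test}
  Let $\rho,\sigma$ be positive definite density matrices, let
  $D:=D(\rho\|\sigma)$ and $V:=V(\rho\|\sigma)$, and let $t>0$.
  \begin{itemize}
  \item[(a)] Some $0\leq W\leq1$ satisfies $\tr W\rho\geq1-V/t^2$ and
    $\tr W\sigma\leq e^{t-D}$.
  \item[(b)] Every $0\leq W\leq1$ satisfies
    $\tr(1-W)\rho+e^{D+t}\tr W\sigma\geq\frac12(1-V/t^2)$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Let $(p_x,e_x)$ and $(q_y,f_y)$ be the eigenvalues and eigenvectors of
  $\rho$ and $\sigma$. Under the distribution
  $p_x|\langle f_y,e_x\rangle|^2$, the variable $\ln(p_x/q_y)$ has mean
  $D$ and variance $V$. It thus lies in $[D-t,D+t]$ with probability at
  least $1-V/t^2$.

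  For~(a), let $Q_x$ project onto the $f_y$ with $q_y\leq e^{t-D}p_x$, and
  let $W$ project onto the span of the vectors $Q_xe_x$. Then
  $\|We_x\|\geq\|Q_xe_x\|$, which gives the first bound. Orthonormalize the
  $Q_xe_x$ in order of increasing $p_x$. The vector obtained from $x$, if
  any, lies in the range of $Q_x$, so it contributes at most $e^{t-D}p_x$
  to $\tr W\sigma$.

  For~(b), use $W\geq W^2$ and $1-W\geq(1-W)^2$. The left hand side is then
  at least
  \[
    \sum_{x,y}\Bigl(p_x|\langle f_y,(1-W)e_x\rangle|^2
      +e^{D+t}q_y|\langle f_y,We_x\rangle|^2\Bigr)
    \geq\frac12\sum_{x,y}\min\{p_x,e^{D+t}q_y\}\,
      |\langle f_y,e_x\rangle|^2 \ ,
  \]
  and the last sum is at least $1-V/t^2$.
\end{proof}

\subsection{Dominating One State by Another}

The following construction is that of Datta and Renner~\cite{DR09}.

\begin{lemma} \label{lem:filter}
  Let $S$ and $Q$ be density matrices with $S$ positive definite, and let
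  $\gamma>0$. Then there is a contraction $G$ with $GQG^*\leq S/\gamma$ and
  $\tr(1-G)S(1-G)^*\leq\gamma$.
\end{lemma}

\begin{proof}
  Let $A:=S/\gamma$ and $G:=A^{1/2}(A+Q)^{-1/2}$. Then $G^*G\leq1$ and
  $G(A+Q)G^*=A$. Since $(A+Q)^{1/2}\geq A^{1/2}$,
  \[
    \tr(1-G)A(1-G)^*\leq\tr(1-G)(A+Q)(1-G)^*
    =\|(A+Q)^{1/2}-A^{1/2}\|_2^2\leq\tr Q \ . \qedhere
  \]
\end{proof}

\subsection{The Fidelity of Mixtures of Products}

The next lemma is Le Cam's bound for convex sets~\cite{LeC86}, applied
after a measurement.

\begin{lemma} \label{lem:mix}
  Let $t:=h(\sigma_1,\sigma_2)>8s$. For $i=1,2$, let $\Omega_i$ be a finite
  mixture of states $\rho^N$ with $h(\rho,\sigma_i)\leq s$. Then
  $F(\Omega_1,\Omega_2)\leq e^{-Nt^2/10}$.
\end{lemma}

\begin{proof}
  Since $F(\sigma_1,\sigma_2)\leq1-t^2/4$, some measurement has outcome
  distributions $P_1,P_2$ with $h(P_1,P_2)\geq0.7\,t$. The Hellinger balls
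  of radius $s$ around $P_1$ and $P_2$ are convex, and their distance is at
  least $0.45\,t$. Any two distributions, one from each ball, thus have
  fidelity at most $1-t^2/10$.

  Apply the measurement to each of the $N$ systems. Under $\Omega_i$, the
  conditional distribution of each outcome, given the earlier ones, lies in
  the $i$th ball. Summing over the outcomes from the last to the first
  bounds the fidelity of the joint distributions by $(1-t^2/10)^N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANSV08} K.~M.~R. Audenaert, M.~Nussbaum, A.~Szko{\l}a, and
  F.~Verstraete. Asymptotic error rates in quantum hypothesis testing.
  \emph{Commun. Math. Phys.}, 279, 2008.

\bibitem{AGHSV24} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant.
  On the statistical complexity of sample amplification.
  \emph{Ann. Statist.}, 52, 2024.

\bibitem{AGSV20} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample
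  amplification: Increasing dataset size even when learning is impossible.
  In \emph{Proc. ICML}, 2020.

\bibitem{BO21} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data
  analysis. In \emph{Proc. STOC}, 2021.

\bibitem{BCM26} N.~Bansal, M.~C. Caro, and G.~Mahajan. Cloning is as hard
  as learning for stabilizer states. arXiv:2604.15269, 2026.

\bibitem{Bir83} L.~Birg\'e. Approximation dans les espaces m\'etriques et
  th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.

\bibitem{CL21} K.-M. Chung and H.-H. Lin. Sample efficient algorithms for
  learning quantum channels in PAC model and the approximate state
  discrimination problem. In \emph{Proc. TQC}, 2021.

\bibitem{DR09} N.~Datta and R.~Renner. Smooth entropies and the quantum
  information spectrum. \emph{IEEE Trans. Inf. Theory}, 55, 2009.

\bibitem{FGSS26} M.~Fanizza, D.~Grinko, T.~Scharnhorst, and J.~Spilecki.
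  Optimal cloning of mixed states. arXiv:2608.27298, 2026.

\bibitem{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual
  information and approximate Markov chains.
  \emph{Commun. Math. Phys.}, 340, 2015.

\bibitem{Hel82} J.~Helgeland. Additional observations and statistical
  information in the case of 1-parameter exponential distributions.
  \emph{Z. Wahrsch. Verw. Gebiete}, 59, 1982.

\bibitem{HLVG26} Y.~Herasymenko, J.~Lin, P.~Verduyn Lunel, and D.~Grinko.
  Approximate cloning of structured pure states. arXiv:2610.06723, 2026.

\bibitem{JSO26} S.~Jeon, V.~Sohn, and C.~Oh. Optimal copy complexity of
  quantum state cloning. arXiv:2608.24484, 2026.

\bibitem{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and
  A.~Winter. Universal recovery maps and approximate sufficiency of quantum
  relative entropy. \emph{Ann. Henri Poincar\'e}, 19, 2018.

\bibitem{LeC74} L.~Le Cam. On the information contained in additional
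  observations. \emph{Ann. Statist.}, 2, 1974.

\bibitem{LeC86} L.~Le Cam. \emph{Asymptotic Methods in Statistical Decision
  Theory}. Springer, 1986.

\bibitem{Li14} K.~Li. Second-order asymptotics for quantum hypothesis
  testing. \emph{Ann. Statist.}, 42, 2014.

\bibitem{Mam86} E.~Mammen. The statistical information contained in
  additional observations. \emph{Ann. Statist.}, 14, 1986.

\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for
  symmetric quantum hypothesis testing. \emph{Ann. Statist.}, 37, 2009.

\bibitem{PV14} Y.~Polyanskiy and S.~Verd\'u. Empirical distribution of good
  channel codes with nonvanishing error probability.
  \emph{IEEE Trans. Inf. Theory}, 60, 2014.

\bibitem{Ren05} R.~Renner. On the variational distance of independently
  repeated experiments. arXiv preprint, September 2005.

\bibitem{Wat18} J.~Watrous. \emph{The Theory of Quantum Information}.
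  Cambridge University Press, 2018.

\bibitem{Wer98} R.~F. Werner. Optimal cloning of pure states.
  \emph{Phys. Rev. A}, 58, 1998.

\bibitem{YB99} Y.~Yang and A.~Barron. Information-theoretic determination of
  minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.

\end{thebibliography}

\end{document}
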